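# Block-Stochastic Exponentiated Gradient Discretizes the Stochastic Relaxation of Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based neural architecture search (NAS) optimizes a relaxation but must return a discrete network. Li et al. (2021) proposed exponentiated gradient updates, in part because they appear to make the architecture parameters sparse. We prove a guarantee of this kind for the stochastic relaxation, when each architecture step picks one random edge and evaluates all of its operations. The guarantee holds for every bounded search loss, single-level or bilevel, and every constant architecture step-size: the mean-squared discretization error of a random iterate vanishes polynomially as the number of steps $T$ grows and the shared weights are moved more slowly. With frozen weights the rate is $\tilde O(T^{-1/2})$, which is tight up to a logarithm. For smooth single-level losses that separate neighboring architectures, suitable step-sizes give a single architecture whose shared weights are nearly stationary for its standalone training problem.

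The proof is an entropy argument that extends to all finite games. With random update order and random initial scores, follow-the-regularized-leader has expected self-play regret $\tilde O(\sqrt T)$ at every fixed step-size, even with no regularizer. The same argument shows that fictitious play, with fixed tie-breaking and a fair coin deciding who updates, has expected duality gap $O(\sqrt{(p+q)\log T/T})$ in every $p\times q$ zero-sum game with payoffs in $[0,1]$. Up to the logarithm, this is the rate that Karlin conjectured and that classical fictitious play fails to attain.

## 1 Introduction

Weight-sharing makes architecture search affordable by training one set of weights together with continuous parameters that describe the architecture (Pham et al., 2018; Liu et al., 2019). When search ends, these parameters are replaced by a discrete choice, and much of the accuracy can be lost in that step (Wang et al., 2021).

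Li et al. (2021) address this with GAEA, which keeps the parameters of each edge on a simplex and updates them by exponentiated gradient (EG). They observe that the parameters quickly become sparse. They also argue that an adaptive method need not rank architectures correctly if it ends at one good feasible point. Their theorem, however, gives a stationary point of the relaxed single-level objective under a small step-size. Such a point need not resemble any architecture. Their experiments use an architecture step-size of $0.1$, often with a bilevel objective.

We show that discretization can be guaranteed for a reason unrelated to convexity or to gaps between architectures. In the stochastic relaxation, the gradient for an edge does not depend on that edge's own parameters. An EG step on one edge is therefore invertible and preserves volume in the logits. If the state after such a step reveals something about the step's randomness, the entropy of the state must rise. Since this entropy can only grow logarithmically, most steps reveal almost nothing. For EG, that is possible only when the operations that still carry weight have nearly the same loss.

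Our contributions are as follows.

1. **Discretization at every step-size.** For GAEA with one block per edge (Algorithm 1), we bound the discretization error and the regret for any bounded search loss (Theorem 1). One version covers SGD on a smooth training loss from a Gaussian initialization. Another covers any weight optimizer that changes the search loss slowly, with no dependence on the number of weights.
2. **A guarantee for the returned network.** For smooth single-level losses whose minibatch values separate neighboring architectures, polynomially many steps give a near-vertex and weights that are nearly stationary for that architecture alone (Theorem 2). Separation can always be arranged by adding coin flips to the loss evaluations.
3. **Step-size-free regret in games.** With random update order and random initial scores, follow-the-regularized-leader has expected self-play regret $\tilde O(\sqrt T)$ in every finite game, at every fixed step-size (Theorem 3).
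4. **Karlin's rate for random-order fictitious play.** With fixed tie-breaking, it holds in expectation, up to a logarithm, in every zero-sum matrix game (Theorem 4).

**Related Work.** Analyses of gradient-based NAS such as those of Akimoto et al. (2019) and Li et al. (2021) concern the relaxed objective. The closest results on convergence to vertices come from game theory. Kleinberg et al. (2009) show that small-step multiplicative weights selects pure equilibria in generic congestion games. Bailey et al. (2021) show asymptotic concentration on pure profiles under sampled play in zero-sum games. Cauvin et al. (2025) show that continuous-time regularized learning with Brownian noise repeatedly brings each player near a pure strategy. We give a polynomial bound on the time average, for all blocks at once, in discrete time.

Regret $O(\sqrt T)$ at large fixed step-sizes was known for gradient descent in $2\times2$ zero-sum games (Bailey & Piliouras, 2019) and in weighted rock-paper-scissors games (Lazarsfeld et al., 2025). Optimistic methods have much smaller regret in general games, but use a different update and small steps (Daskalakis et al., 2021).

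For fictitious play (Brown, 1951), the classical general rate is $O(T^{-1/(p+q-2)})$ (Robinson, 1951; Shapiro, 1958). Karlin (1959) conjectured $O(T^{-1/2})$. This holds for diagonal games with lexicographic tie-breaking (Abernethy et al., 2021). It fails in general under adversarial tie-breaking (Daskalakis & Pan, 2014) and also regardless of tie-breaking (Wang, 2025). Li & Tewari (2018) obtain sublinear regret by drawing a fresh subsample of the history in every round. Our players never resample and respond deterministically to their records.

Our tools have earlier sources. Volume preservation is a familiar property of game dynamics (Bailey et al., 2020; Vlatakis-Gkaragkounis et al., 2020). Controlling a random walk through its entropy increments goes back to work on harmonic functions (Kaimanovich & Vershik, 1983; Benjamini et al., 2015). Bounding bias by mutual information follows Russo & Zou (2016) and Xu & Raginsky (2017). We know of no earlier use of these ideas to bound the stability term of a learning algorithm.

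## 2 The Weight-Sharing Discretization Problem

An architecture $a\in O^E$ assigns one of $k=|O|\ge2$ operations to each of $m=|E|$ edges. We write $a^{e\to o}$ for $a$ with the operation on edge $e$ replaced by $o$. Given shared weights $\mathbf w\in\mathbb R^d$ and a random minibatch $\xi$, there are two losses:

- the *training loss* $f(\mathbf w,a;\xi)$, used to update the weights;
- the *search loss* $v(\mathbf w,a;\xi)\in[0,1]$, used to update the architecture.

Single-level search takes $v=f$. First-order bilevel search takes $v$ to be a validation loss, which may be discontinuous. Omitting $\xi$ denotes its expectation. All functions are measurable and logarithms are natural.

### 2.1 The Stochastic Relaxation and Its Stationary Points

Let $\theta=(\theta_e)_{e\in E}$ be a list of distributions on $O$, identified with their product. The relaxed objectives are
$$F(\mathbf w,\theta)=\mathbb E_{a\sim\theta}f(\mathbf w,a),\qquad V(\mathbf w,\theta)=\mathbb E_{a\sim\theta}v(\mathbf w,a).$$
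One discretizes by sampling $a\sim\theta$ or by taking a most likely architecture $\hat a$.

Stationarity says little about either choice. If the loss is the parity of $m\ge2$ binary decisions, then uniform $\theta$ is stationary with value $1/2$, although every architecture has loss $0$ or $1$. If one edge has two operations with losses $(1\pm\sin w)/2$, then $w=0$ with uniform $\theta$ is stationary, although $w=0$ is stationary for neither architecture.

### 2.2 Dispersion as a Measure of Discretization Error

We will control the *dispersion*
$$\Gamma(\mathbf w,\theta)=\sum_{e\in E}\mathbb E_{a\sim\theta,\,\xi}\operatorname{Var}_{o\sim\theta_e}\!\big[v(\mathbf w,a^{e\to o};\xi)\big].$$
Call $v$ **$\sigma$-separated** if $\mathbb E_\xi\big(v(\mathbf w,a;\xi)-v(\mathbf w,a';\xi)\big)^2\ge\sigma^2>0$ for all $\mathbf w$ and all $a,a'$ that differ on exactly one edge. This requires no gap between expected losses. Claim 1 in the appendix shows that
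$$\mathbb E_{a\sim\theta}\big(v(\mathbf w,a)-V(\mathbf w,\theta)\big)^2\le\Gamma,\qquad \Pr_{a\sim\theta}[a\ne\hat a]\le\frac{2\Gamma}{\sigma^2}.\tag{1}$$
The first inequality always holds. The second holds under $\sigma$-separation.

## 3 Self-Discretizing Gradient Algorithms

### 3.1 Block-Stochastic Exponentiated Gradient

We study the multi-block mirror descent method of Li et al. (2021, Algorithm 2) with $b=m+1$ blocks: one for the weights and one for each edge.

> **Algorithm 1: GAEA with one block per edge.**
>
> **Input:** weights $\mathbf w^{(1)}$, step-sizes $\eta>0$ and $\alpha\ge0$, horizon $T$. Let $\theta^{(1)}$ be uniform.
>
> **For** $t=1,\dots,T$: independently draw a block $i_t\sim\operatorname{Unif}(\{\mathbf w\}\cup E)$, an architecture $a_t\sim\theta^{(t)}$ and a minibatch $\xi_t$. Update only block $i_t$:
>
> - If $i_t=\mathbf w$, set $\mathbf w^{(t+1)}=\mathbf w^{(t)}-\alpha\nabla f(\mathbf w^{(t)},a_t;\xi_t)$.
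> - If $i_t=e$, set $\ell_{t,o}=v(\mathbf w^{(t)},a_t^{e\to o};\xi_t)$ for all $o\in O$, and $\theta_e^{(t+1)}\propto\theta_e^{(t)}\odot\exp(-\eta\ell_t)$.
>
> **Output:** $(\hat{\mathbf w},\hat\theta)=(\mathbf w^{(r)},\theta^{(r)})$ for $r\sim\operatorname{Unif}\{1,\dots,T\}$.

The vector $\ell_t$ is the local expectation gradient (Titsias & Lázaro-Gredilla, 2015). It is a bounded, unbiased estimate of $\nabla_{\theta_e}V$ that costs $k$ forward passes. The algorithm uses no annealing, sparsity penalty or pruning.

### 3.2 Discretization at Every Step-Size

We need one of two conditions on how the weights move.

**Assumption 1 (smooth training loss).** Each $f(\cdot,a;\xi)$ is twice continuously differentiable, with gradient norm at most $G$ and Hessian operator norm at most $\beta$. Moreover $\mathbf w^{(1)}\sim\mathcal N(\mathbf w_0,\tau^2I_d)$ with $\tau>0$, and $\alpha\beta\le1/2$. Write $\Lambda=2\beta d+G\sqrt d/\tau$.

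**Assumption 2 (any slow optimizer).** The SGD update is replaced by an arbitrary rule depending on the history, such that $|v(\mathbf w^{(t+1)},a;\xi)-v(\mathbf w^{(t)},a;\xi)|\le\delta$ for all $t,a,\xi$.

The second condition permits ReLU networks and momentum or adaptive methods, provided the search loss is Lipschitz in the weights and the steps are short. Define
$$B(n)=\sqrt{\frac{2mk\log(1+\eta mn^3)}{n}}+\frac{18}{n}.$$

**Theorem 1.** *Let $v$ take values in $[0,1]$ and let $\eta>0$ be arbitrary. Define $R$ in either of the following ways:*

*(a) under Assumption 1, $R=B(T)+\sqrt{\alpha\Lambda}$;*

*(b) under Assumption 2, $R=B(n)$ for any integer $1\le n\le T$ with $(1+\eta)m\delta n^4\le1$.*

*Then the output of Algorithm 1 satisfies*
$$\mathbb E\,\Gamma(\hat{\mathbf w},\hat\theta)\le\frac{bR}{1-\exp(-\eta)},\tag{2}$$
*and an architecture $a\sim\hat\theta$ satisfies*
$$\sum_{e\in E}\max_{o\in O}\mathbb E\big[v(\hat{\mathbf w},a)-v(\hat{\mathbf w},a^{e\to o})\big]\le b\Big(R+\frac{m\log k}{\eta T}\Big).\tag{3}$$

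By (1) and (2), the sampled network has nearly the loss of the relaxation, and under separation $\hat\theta$ is nearly a vertex. By (3), no fixed replacement of one operation helps much in expectation.

Both bounds tend to zero as $T\to\infty$ and $\alpha\to0$ (or $\delta\to0$), with $\eta$ held fixed. The standard mirror descent analysis leaves an error of order $\eta$ in (3). No relation between $f$ and $v$ is assumed, so the theorem covers bilevel search even when its iterates do not converge.

The proof bounds the *stability term*
$$s_t=\big\langle\theta_e^{(t)}-\theta_e^{(t+1)},\ell_t\big\rangle\ \text{ if }i_t=e,\qquad s_t=0\ \text{ if }i_t=\mathbf w.$$
This is the amount by which an update improves the loss on the sample that caused it. It controls both dispersion and regret. Rather than bounding each $s_t$ by a multiple of $\eta$, we bound its expectation, up to a telescoping term, through the information that the new state holds about the last sample.

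The next result shows that (2) is sharp and that the choice of geometry matters.

**Proposition 1.** *For $k=2$ and every $m$, there is a $1$-separated search loss, independent of $\mathbf w$, with the following properties.*

1. *For $0<\eta\le1$, Algorithm 1 has $\mathbb E\,\Gamma\ge\frac m{36}\min\{1,\sqrt{b/(2\eta^2T)}\}$.*
2. *If EG is replaced by Euclidean projected SGD on each simplex, with $1/\eta$ a positive integer, then $\liminf_{T\to\infty}\mathbb E\,\Gamma\ge m/12$.*

Thus for frozen weights, $k=2$ and $\eta\le1$, the dependence of (2) on $m$, $\eta$ and $T$ is optimal up to a logarithm whenever the bound is nontrivial.

### 3.3 Single-Level Search Trains the Architecture It Returns

In the single-level case we can also certify the weights for the discrete network. Let $\hat a$ be a most likely architecture under $\hat\theta$.

**Theorem 2.** *Suppose Assumption 1 holds and $v=f$ is $[0,1]$-valued and $\sigma$-separated. Run Algorithm 1 with $\eta=T^{-2/7}$ and $\alpha=\eta^3$, where $T\ge(2\beta)^{7/6}$. Put*
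$$\gamma_T=2b\big(T^{2/7}B(T)+\sqrt\Lambda\,T^{-1/7}\big)=\tilde O\big(m(\sqrt{mk}+\sqrt\Lambda)\,T^{-1/7}\big).$$
*Then*
$$\mathbb E\Pr_{a\sim\hat\theta}[a\ne\hat a]\le\frac{2\gamma_T}{\sigma^2},\qquad 
\mathbb E\|\nabla f(\hat{\mathbf w},\hat a)\|_2^2\le\frac b{T^{1/7}}+\frac{\beta G^2}{2T^{6/7}}+\Big(\frac12+\frac{8G^2}{\sigma^2}\Big)\gamma_T.$$

These two quantities and the right side of (3) are all at most $\varepsilon$ after a number of steps polynomial in $m,k,d,\beta,G,1/\tau,1/\sigma$ and $1/\varepsilon$. The shared weights then meet, in expectation, the usual first-order stopping criterion for standalone training of $\hat a$. No convexity is needed.

Separation can always be enforced. Replace the loss by $(f(\mathbf w,a;\xi)+\zeta_a)/2$, where the $\zeta_a$ are fresh independent fair bits, of which only $k$ are needed per step. The new loss is separated with $\sigma^2=1/8$, and its weight gradient is $\nabla f/2$.

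## 4 Results for Learning in Games

The entropy argument does not require the blocks to share a loss, and it does not depend on the exponential form of the update.

### 4.1 Regularized Learning at Every Step-Size

Consider $N$ players, where player $i$ has $k_i$ actions, and let $D=\sum_ik_i$. Player $i$ keeps a score vector $y_i\in\mathbb R^{k_i}$ and plays
$$\theta_i=Q_i(y_i)\in\operatorname*{arg\,max}_{x\in\Delta_{k_i}}\ \langle y_i,x\rangle-\phi_i(x).$$
Here $\phi_i$ is continuous, with oscillation $\operatorname{osc}\phi_i=\max\phi_i-\min\phi_i$, and $Q_i$ is a fixed selection. Negative entropy divided by $\eta$ gives EG, and $\phi_i=0$ gives follow-the-leader.

At step $t$, a uniformly random player $i$ observes $\ell_t=L_i(\theta^{(t)}_{-i},\xi_t)\in[0,1]^{k_i}$ and subtracts it from $y_i$. The $\xi_t$ are i.i.d., so $\ell_t$ may be the exact loss vector or the loss vector against sampled opponents. Regret is measured on the player's own rounds:
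$$\operatorname{Reg}_i=\max_o\sum_{t\le T:\ i_t=i}\big(\langle\theta_i^{(t)},\ell_t\rangle-\ell_{t,o}\big).$$

**Theorem 3.** *If the initial scores are uniform on $[0,1]^D$, then*
$$\sum_i\mathbb E[\operatorname{Reg}_i]_+\le C_T:=\sqrt{\tfrac12DT\log(T+1)}+1+\sum_i(1+\operatorname{osc}\phi_i).$$
*If the $L_i$ are unbiased for the loss vectors of a finite game, then $\frac1T\sum_t\bigotimes_i\theta_i^{(t)}$ is an approximate coarse correlated equilibrium. The expected sum over players of its constraint violations is at most $NC_T/T+N\sqrt{D/T}$.*

The random order is necessary. Take two follow-the-leader players with two actions each, so that their initial score gaps are below one almost surely.

- **Simultaneous updates.** Suppose both players lose when their actions agree. With probability $1/2$ they start in agreement, and then they switch together forever.
- **Alternating updates.** In matching pennies, with probability $1/2$ the first mover starts out losing. Then every mover loses and switches.

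In both cases the expected regret is linear in $T$.

### 4.2 Fictitious Play in Random Order

For two-player fictitious play, no random initialization is needed. Let $A\in[0,1]^{p\times q}$, with the row player minimizing. The row player keeps counts $c\in\mathbb Z_{\ge0}^q$ of observed columns, and the column player keeps counts $c'\in\mathbb Z_{\ge0}^p$ of observed rows. They play
$$i(c)\in\operatorname*{arg\,min}_i\,(Ac)_i,\qquad j(c')\in\operatorname*{arg\,max}_j\,(A^\top c')_j.$$
Each breaks ties by any fixed function of their own counts, for example lexicographically.

The counts start at zero, and each step tosses a fair coin. On heads, the row player adds the current column $j(c')$ to $c$. On tails, the column player adds the current row $i(c)$ to $c'$. After $T$ steps let $\bar x=c'/\|c'\|_1$ and $\bar y=c/\|c\|_1$, using an arbitrary distribution if a count vector is zero.

**Theorem 4.** *For every $A\in[0,1]^{p\times q}$ and every $T\ge1$, this process satisfies*
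$$\mathbb E\Big[\max_j(A^\top\bar x)_j-\min_i(A\bar y)_i\Big]\le\sqrt{\frac{2(p+q)\log(T+1)}{T}}+\frac3{\sqrt T}.$$

Hence $\tilde O((p+q)/\varepsilon^2)$ exact best responses suffice for expected duality gap $\varepsilon$. The classical guarantee for deterministic order is exponential in $p+q$.

## 5 Conclusion

Edge-wise exponentiated gradient removes the discretization error of the stochastic relaxation without any added mechanism, at every architecture step-size, provided the weights move slowly. The cause is that its updates are reversible. The same property makes randomly ordered learning in games no-regret without regularization.

Our proofs need one edge to be updated at a time, using an estimate that does not depend on that edge's parameters. They do not cover mixture relaxations, simultaneous updates of all edges, or score-function and straight-through estimators. Inequality (3) is an average statement and does not make each returned architecture locally optimal. With exact gradients, reaching that stronger goal can take multiplicative weights exponential time (Anagnostides et al., 2026). We do not claim that the rates in Theorem 1(b) or Theorem 2 are optimal.

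## Appendix A: Proofs

We write $I$ for mutual information, $H$ for Shannon entropy and $h$ for differential entropy.

### A.1 Preliminaries

**Claim 1.** *The inequalities (1) hold.*

*Proof.* Jensen's inequality gives $\operatorname{Var}_av(\mathbf w,a)\le\mathbb E_\xi\operatorname{Var}_av(\mathbf w,a;\xi)$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-coordinate variances. This proves the first bound.

For the second, use $\operatorname{Var}_{\theta_e}(\ell)=\frac12\sum_{o\ne o'}\theta_{e,o}\theta_{e,o'}(\ell_o-\ell_{o'})^2$ to obtain
$$\frac{2\Gamma}{\sigma^2}\ge\sum_e\big(1-\|\theta_e\|_2^2\big)\ge\sum_e\big(1-\max_o\theta_{e,o}\big)\ge\Pr[a\ne\hat a].\qquad\square$$

**Claim 2.** *Let $\pi$ be a distribution on $O$, let $\ell\in[0,1]^O$, and put $\pi^u\propto\pi\odot\exp(-u\ell)$.*

1. *For all $\eta>0$, $\langle\pi-\pi^\eta,\ell\rangle\ge(1-\exp(-\eta))\operatorname{Var}_\pi(\ell)$.*
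2. *If $\ell$ is random with mean $g$ and $\eta\le1$, then $\mathbb E\langle\pi^\eta-\pi,g\rangle\le\frac{\eta^3}2\,\mathbb E\operatorname{Var}_\pi(\ell)$.*

*Proof.* Entrywise, $\exp(-u)\pi\le\pi^u\le\exp(u)\pi$. A variance is the least mean-squared distance to a constant, so the same inequalities relate variances under $\pi$ and $\pi^u$. Part 1 follows by integrating $\frac d{du}\langle\pi^u,\ell\rangle=-\operatorname{Var}_{\pi^u}(\ell)$.

For part 2, let $\varphi(u)=\langle\pi^u,g\rangle$. Then $\varphi'(0)=-\operatorname{Cov}_\pi(g,\ell)$, which has expectation $-\operatorname{Var}_\pi(g)$. For $u\le1$, Cauchy–Schwarz and $|\ell_o-\langle\pi^u,\ell\rangle|\le1$ give
$$\varphi''(u)=\mathbb E_{o\sim\pi^u}\big[(g_o-\langle\pi^u,g\rangle)(\ell_o-\langle\pi^u,\ell\rangle)^2\big]\le\exp(1)\sqrt{\operatorname{Var}_\pi(g)\operatorname{Var}_\pi(\ell)}.$$
Put $x=\sqrt{\operatorname{Var}_\pi(g)}$ and $y=\sqrt{\mathbb E\operatorname{Var}_\pi(\ell)}$. By Taylor's theorem and Jensen's inequality,
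$$\mathbb E\varphi(\eta)-\varphi(0)\le-\eta x^2+\frac{\exp(1)}2\eta^2xy\le\frac{\exp(2)}{16}\eta^3y^2\le\frac{\eta^3y^2}2.\qquad\square$$

The next claim is the be-the-leader lemma (Kalai & Vempala, 2005).

**Claim 3.** *Let $y^{t+1}=y^t-\ell_t$ for $t\le n$, and let $x^t$ be any maximizer of $\langle y^t,x\rangle-\phi(x)$ on the simplex. Then $\langle x^t-x^{t+1},\ell_t\rangle\ge0$, and for every $o$,*
$$\sum_t\big(\langle x^t,\ell_t\rangle-\ell_{t,o}\big)\le\sum_t\langle x^t-x^{t+1},\ell_t\rangle+\operatorname{osc}\phi+\max_jy^1_j-\min_jy^1_j.$$

*Proof.* Let $\Psi(y)$ be the maximum value. Substituting each of $x^t,x^{t+1}$ into the other's problem gives
$$\langle x^{t+1},\ell_t\rangle\le\Psi(y^t)-\Psi(y^{t+1})\le\langle x^t,\ell_t\rangle,$$
which proves nonnegativity. Now sum the left inequality, and use $\Psi(y^1)\le\max_jy_j^1-\min\phi$ and $\Psi(y^{n+1})\ge y_o^1-\sum_t\ell_{t,o}-\max\phi$. $\square$

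All of our upper bounds rest on the following inequality.

**Claim 4.** *Let $\omega_1,\omega_2,\dots$ be i.i.d. and independent of $X_1$, and let $X_{t+1}=\Phi(X_t,\omega_t)$. Suppose $\sum_{t\le T}I(X_{t+1};\omega_t)\le J$. Then every $[0,1]$-valued function $\psi$ satisfies*
$$\sum_{t=1}^T\mathbb E\big[\psi(X_t,\omega_t)-\psi(X_{t+1},\omega_t)\big]\le1+\sqrt{TJ/2}.$$

*Proof.* Put $u_t=\mathbb E\psi(X_t,\omega_t)\in[0,1]$. The law of $(X_{t+1},\omega_{t+1})$ is the product of the marginals of $(X_{t+1},\omega_t)$. By Pinsker's inequality, the laws of these two pairs are within total variation distance $\sqrt{I(X_{t+1};\omega_t)/2}$. Hence the $t$-th summand is at most
$$u_t-u_{t+1}+\sqrt{I(X_{t+1};\omega_t)/2}.$$
Sum over $t$ and apply Cauchy–Schwarz. $\square$

### A.2 Results for Architecture Search

Write $\theta_e=\operatorname{softmax}(z_e)$ with unnormalized logits $z\in\mathbb R^{mk}$, so that an edge step is $z_e\gets z_e-\eta\ell_t$. By Claim 2, $s_t\in[0,1]$. We first analyze a run with slightly perturbed initial logits, and then remove the perturbation.

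**Claim 5.** *Run Algorithm 1 for $n$ steps, with $z^{(1)}$ uniform on a cube of side $\rho>0$ and independent of $\mathbf w^{(1)}$. Under Assumption 1,*
$$\sum_{t\le n}\mathbb Es_t\le1+\sqrt{\tfrac n2\big(mk\log(1+\eta n/\rho)+\alpha\Lambda n\big)}.$$
*If the weights are instead held at a fixed value, this holds without Assumption 1 and without the term $\alpha\Lambda n$.*

*Proof.* Take $X_t=(\mathbf w^{(t)},z^{(t)})$ and $\omega_t=(i_t,\xi_t,U_t)$, where $U_t$ is uniform on $[0,1]^E$. Generate $a_{t,e}$ by applying the quantile function of $\theta_e^{(t)}$ to $U_{t,e}$. The $\omega_t$ are then i.i.d. and $X_{t+1}=\Phi(X_t,\omega_t)$. Fix $\omega$ and consider the map $\Phi(\cdot,\omega)$.

- If $\omega$ selects edge $e$, the loss vector is a function $\ell(\mathbf w,z_{-e},\omega)$ that does not involve $z_e$. The map translates $z_e$ by an amount determined by coordinates that it leaves unchanged. It is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem.
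- If $\omega$ selects the weights, then $z$ is unchanged. For each $z$, the map $\mathbf w\mapsto\mathbf w-\alpha\nabla f(\mathbf w,a;\xi)$ is a diffeomorphism of $\mathbb R^d$, because $\alpha\beta\le1/2$. Its Jacobian determinant is at least $(1-\alpha\beta)^d\ge\exp(-2\alpha\beta d)$.

By induction, each $X_t$ has a bounded density and a finite second moment, also conditionally on $\omega_{t-1}$. All entropies below are therefore finite.

Since $X_t$ is independent of $\omega_t$, a change of variables gives $h(X_{t+1}\mid\omega_t)\ge h(X_t)-2\alpha\beta d$. Consequently
$$\sum_{t\le n}I(X_{t+1};\omega_t)=\sum_{t\le n}\big[h(X_{t+1})-h(X_{t+1}\mid\omega_t)\big]\le h(X_{n+1})-h(X_1)+2\alpha\beta dn.$$

The final logits lie in a cube of side $\rho+\eta n$, so
$$h(z^{(n+1)})-h(z^{(1)})\le mk\log(1+\eta n/\rho).$$
For the weights, $\mathbb E\|\mathbf w^{(n+1)}-\mathbf w_0\|_2^2\le(\tau\sqrt d+\alpha Gn)^2$. The Gaussian maximizes entropy for a given second moment, so
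$$h(\mathbf w^{(n+1)})-h(\mathbf w^{(1)})\le d\log\Big(1+\frac{\alpha Gn}{\tau\sqrt d}\Big)\le\frac{\alpha Gn\sqrt d}\tau.$$
By subadditivity of entropy and independence at initialization, Claim 4 applies with $J=mk\log(1+\eta n/\rho)+\alpha\Lambda n$.

Define $\psi(X,\omega)=\langle\operatorname{softmax}(z_e),\ell(\mathbf w,z_{-e},\omega)\rangle$ if $\omega$ selects edge $e$, and $\psi=0$ otherwise. A step on edge $e$ leaves $(\mathbf w,z_{-e})$ unchanged, so $\psi(X_t,\omega_t)-\psi(X_{t+1},\omega_t)=s_t$. This proves the first statement.

For fixed weights, use $X_t=z^{(t)}$ and treat weight steps as the identity. $\square$

**Claim 6.** *Consider two runs of at most $n$ steps that use the same blocks and minibatches. Suppose that, as long as their sampled architectures have agreed, their logits differ by at most $\epsilon$ and their loss vectors by at most $\epsilon'$ in sup norm. Then their values of $\sum_t\mathbb Es_t$ differ by at most $mn^2\epsilon+2n(\epsilon+\epsilon')$.*

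*Proof.* The derivative of the softmax probability of a set in direction $u$ is the covariance of the set's indicator with $u$. Its magnitude is at most $\|u\|_\infty$. Hence logits within $\epsilon$ give distributions within total variation distance $\epsilon$.

Couple the sampled operations optimally on every edge. The runs ever disagree with probability at most $mn\epsilon$, and in that event their sums differ by at most $n$. Otherwise, each of the two inner products in $s_t$ differs by at most $\epsilon+\epsilon'$. $\square$

**Proof of Theorem 1.** Let $S=\sum_{t\le T}\mathbb Es_t$. We first show that $S\le RT$.

*Case (a).* Compare Algorithm 1, which starts at $z=0$, with a run that has the same initial weights and starts uniformly on $[0,\rho]^{mk}$, where $\rho=1/(mT^2)$. While the architectures agree, the weights and loss vectors coincide and the logits differ by at most $\rho$. The error in Claim 6 is thus at most $3$. Claim 5 gives
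$$S\le4+\sqrt{\tfrac T2\big(mk\log(1+\eta mT^3)+\alpha\Lambda T\big)}\le RT.$$

*Case (b).* Divide time into at most $2T/n$ windows of length at most $n$, and condition on the history at the start of a window. Compare the true run with one that freezes the current weights and adds a uniform element of $[0,\rho]^{mk}$ to the current logits, where $\rho=1/(mn^2)$.

While the architectures agree, the loss vectors differ by at most $\epsilon'=n\delta$ and the logits by at most $\epsilon=\rho+\eta\delta n^2\le2\rho$. The error in Claim 6 is at most $2+4+2=8$. By Claim 5, the window contributes at most
$$9+\sqrt{\tfrac n2\,mk\log(1+\eta mn^3)}.$$
Summing over the windows gives $S\le TB(n)$.

*Dispersion.* By Claim 2(1), the expectation of $s_t$ given the history is at least $(1-\exp(-\eta))\,\Gamma(\mathbf w^{(t)},\theta^{(t)})/b$. Averaging over $t$ proves (2).

*Regret.* Fix an operation $o_e$ for each edge. Apply Claim 3 to the updates of edge $e$, with $y^1=0$ and $\phi$ equal to negative entropy divided by $\eta$:
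$$\sum_{t:\,i_t=e}\big(\langle\theta_e^{(t)},\ell_t\rangle-\ell_{t,o_e}\big)\le\sum_{t:\,i_t=e}s_t+\frac{\log k}\eta.$$
The left side has expectation $\frac Tb\,\mathbb E[v(\hat{\mathbf w},a)-v(\hat{\mathbf w},a^{e\to o_e})]$. Sum over edges and maximize over the $o_e$ to obtain (3). $\square$

**Proof of Theorem 2.** Since $\eta\le1$, we have $1-\exp(-\eta)\ge\eta/2$. Theorem 1(a) therefore gives $\mathbb E\,\Gamma(\hat{\mathbf w},\hat\theta)\le\gamma_T$, and the first assertion follows from (1).

Next we bound the expected change in $F$, conditional on the history and the chosen block. For a weight step, smoothness bounds it by
$$-\alpha\|\nabla_{\mathbf w}F\|_2^2+\tfrac12\alpha^2\beta G^2.$$
For a step on edge $e$, the function $F$ is linear in $\theta_e$ with coefficient vector $\mathbb E\ell_t$. Claim 2(2) bounds the change by $\frac{\eta^3}2\mathbb E\operatorname{Var}_{\theta_e}(\ell_t)$.

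Average over blocks, sum over $t$, and use $F\in[0,1]$ and $\alpha=\eta^3$. This gives
$$\mathbb E\|\nabla_{\mathbf w}F(\hat{\mathbf w},\hat\theta)\|_2^2\le\frac b{\alpha T}+\frac{\alpha\beta G^2}2+\frac{\gamma_T}2.$$

Finally, $\nabla f(\hat{\mathbf w},\hat a)$ and $\nabla_{\mathbf w}F(\hat{\mathbf w},\hat\theta)$ both have norm at most $G$, and their distance is at most $2G\Pr_{a\sim\hat\theta}[a\ne\hat a]$. Their squared norms therefore differ by at most $4G^2\Pr_{a\sim\hat\theta}[a\ne\hat a]$, which has expectation at most $8G^2\gamma_T/\sigma^2$. $\square$

**Proof of Proposition 1.** Let $O=\{0,1\}$, let $\xi$ be a fair bit, and put $v(a;\xi)=(\xi+\sum_ea_e)\bmod2$. This loss is $1$-separated, and $\Gamma=\sum_e\theta_{e,0}\theta_{e,1}$. At each edge step, $\ell_{t,0}-\ell_{t,1}$ is a fresh fair sign.

*Part 1.* The variable $Z=(z^{(t)}_{e,0}-z^{(t)}_{e,1})/\eta$ is a sum of $t-1$ independent steps. Each step is $0$ with probability $1-1/b$ and a fair sign otherwise. The law of $Z$ is a convolution of symmetric unimodal laws on $\mathbb Z$, so it is symmetric and unimodal.

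With $M=\sqrt{2T/b}$, Chebyshev's inequality gives $\Pr[|Z|\le M]\ge1/2$. If $M\le1/\eta$, it follows that $\Pr[|Z|\le1/\eta]\ge1/2$. Otherwise unimodality gives
$$\Pr[|Z|\le1/\eta]\ge\frac12\cdot\frac{2\lfloor1/\eta\rfloor+1}{2\lfloor M\rfloor+1}\ge\frac1{6\eta M}.$$
On this event $\theta_{e,0}\theta_{e,1}\ge1/6$. Summing over edges proves part 1.

*Part 2.* A projected step moves $\theta_{e,0}$ by $\pm\eta/2$ and clips it to $[0,1]$. This is an irreducible lazy chain on $\{0,1/K,\dots,1\}$, where $K=2/\eta\ge2$. Its transition matrix is symmetric, so its limiting law is uniform. Under that law $\mathbb E\,\theta_{e,0}\theta_{e,1}=(K-1)/(6K)\ge1/12$. $\square$

### A.3 Results for Games

**Proof of Theorem 3.** Let $X_t$ be the vector of all scores and let $\omega_t=(i_t,\xi_t)$. For fixed $\omega_t$, the update translates one block by a function of the others. It is a volume-preserving bijection, so
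$$I(X_{t+1};\omega_t)=h(X_{t+1})-h(X_t).$$
We have $h(X_1)=0$ and $X_{T+1}\in[-T,1]^D$. Claim 4 therefore applies with $J=D\log(T+1)$.

Take $\psi(X,(i,\xi))=\langle\theta_i,L_i(\theta_{-i},\xi)\rangle$. Claim 4 gives
$$\sum_t\mathbb E\big\langle\theta_{i_t}^{(t)}-\theta_{i_t}^{(t+1)},\ell_t\big\rangle\le1+\sqrt{\tfrac12DT\log(T+1)}.$$
Now apply Claim 3 to each player. Its right side is nonnegative, so it also bounds $[\operatorname{Reg}_i]_+$. This proves the first assertion.

For the second, let $g_i^{(t)}$ be the exact loss vector of player $i$, and put $r_{t,o}=\langle\theta_i^{(t)},g_i^{(t)}\rangle-g^{(t)}_{i,o}$. That player's violation is $\frac1T[\max_o\sum_tr_{t,o}]_+$. The sum
$$M_o=\sum_t\Big(r_{t,o}-N\mathbf 1\{i_t=i\}\big(\langle\theta_i^{(t)},\ell_t\rangle-\ell_{t,o}\big)\Big)$$
consists of martingale differences of variance at most $N$, so $\mathbb E\max_o|M_o|\le\sqrt{k_iNT}$. The expected violation is thus at most
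$$\frac NT\,\mathbb E[\operatorname{Reg}_i]_++\sqrt{k_iN/T}.$$
Sum over players and use $\sum_i\sqrt{k_i}\le\sqrt{ND}$. $\square$

**Proof of Theorem 4.** Let $X_t=(c,c')$ be the counts before step $t$, and let $\omega_t$ be the coin. On heads, the update adds the unit vector of $j(c')$ to $c$ and leaves $c'$ unchanged, so it is injective. The same is true on tails.

Hence $H(X_{t+1}\mid\omega_t)=H(X_t)$. Since $X_1$ is deterministic,
$$\sum_{t\le T}I(X_{t+1};\omega_t)=H(X_{T+1})\le(p+q)\log(T+1).$$

Let $\psi$ be the loss of the updating player, namely $A_{i(c),j(c')}$ on heads and $1-A_{i(c),j(c')}$ on tails. The other player's action does not change during the step. Therefore $\psi(X_t,\omega_t)-\psi(X_{t+1},\omega_t)$ is the stability term of Claim 3, with $\phi=0$ and $y^1=0$. Claims 3 and 4 give
$$\mathbb E[\operatorname{Reg}_{\rm row}+\operatorname{Reg}_{\rm col}]\le S:=1+\sqrt{\tfrac12(p+q)T\log(T+1)}.$$

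Let $K$ be the number of heads, and let $A_t$ be the matrix entry played before step $t$. Put $\underline v=\min_i(A\bar y)_i$ and $\overline v=\max_j(A^\top\bar x)_j$. Then
$$\operatorname{Reg}_{\rm row}=\sum_{t:\,\text{heads}}A_t-K\underline v,\qquad \operatorname{Reg}_{\rm col}=(T-K)\overline v-\sum_{t:\,\text{tails}}A_t.$$
The $t$-th coin is independent of $A_t$, so the two sums have equal expectation. It follows that $\mathbb E[(T-K)\overline v-K\underline v]\le S$.

Finally, $\mathbb EK=T/2$ and $|\overline v+\underline v-1|\le1$, so
$$\frac T2\,\mathbb E[\overline v-\underline v]=\mathbb E\big[(T-K)\overline v-K\underline v\big]+\mathbb E\big[(K-\tfrac T2)(\overline v+\underline v-1)\big]\le S+\frac{\sqrt T}2.$$
Divide by $T/2$ and use $2/T\le2/\sqrt T$. $\square$
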